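# Model Selection with a Gaussian Design in Any Dimension - Reduction to the Orthogonal Case and Sharp Empirical Bayes Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare linear regression, with a standard Gaussian design and normal errors of known variance, with the orthogonal normal means model. The sample size $n$, the number of variables $p$ and the prior are arbitrary. Once the orthogonal model is supplied with a noisy measurement of the non-centrality parameter, the two need the same sample size for every model selection problem, up to a factor depending only on a bound for the signal to noise ratio. For parametric empirical Bayes priors with fixed non-centrality and dimension $k\gg n$, the comparison is asymptotically exact. In this range prediction is impossible. Yet the order of a nested model can be estimated with vanishing relative error iff $k=o(n^2)$, and the inclusion probability can be separated from the prior variance iff $k\sqrt p=o(n^2)$.

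## 1 Introduction

This paper grew out of Mukhopadhyay and Ghosh (2003), cited below as [15]. They analyse the parametric empirical Bayes (PEB) model selection rules of George and Foster (2000) under 0-1 loss and prediction loss, for nested models and an orthogonal design. For all subsets selection they point out a difficulty and leave it open. The non-centrality parameter determines only the product of the inclusion probability $w$ and the prior variance $c$, so the two are partly confounded.

We ask how much of an orthogonal theory survives when the design is random and there are more variables than observations. No design with $p>n$ is even approximately orthogonal. Nevertheless, we show that a Gaussian design behaves like an orthogonal one together with a single extra measurement, that of the non-centrality parameter.

The main result is an inequality between Shannon informations. It holds for every prior with a finite fourth moment and every feature of the parameter, and its remainder does not involve $p$. For a bounded signal to noise ratio, it allows upper and lower bounds on sample sizes to be carried from either model to the other.

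That a Gaussian design decouples into scalar normal problems is a familiar idea, see Guo and Verdú (2005). It was made rigorous by Reeves and Pfister (2019) and Barbier et al. (2019), for independent coefficients and $n$ proportional to $p$. Their formulas determine the information up to $o(p)$. A choice between two models involves at most $\log 2$ units of information, so we need a remainder which is small in absolute terms. The equivalence theory of Brown, Cai, Low and Zhang (2002) has this accuracy, but concerns smooth regression functions.

Lower bounds for high dimensional regression have therefore been derived one problem at a time. Examples are Ingster, Tsybakov and Verzelen (2010) for detection, Verzelen and Gassiat (2018) and Kong and Valiant (2018) for the signal strength, and Carpentier and Verzelen (2021) for testing sparsity. We know of no earlier comparison that covers all such problems.

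Results on the consistency of Bayes factors in growing dimension, such as Berger, Ghosh and Mukhopadhyay (2003) and Moreno, Girón and Casella (2015), keep the true dimension below $n$. Fan, Guan, Shen and Wu (2023) estimate the prior consistently under random designs with $n$ at least proportional to $p$. Our PEB results cover true dimensions far above $n$.

Section 2 describes the two experiments, and Section 3 proves the inequality and a converse. In Section 4 we deduce that the required sample sizes are comparable, and give conditions under which the comparison is exact. Section 5 returns to the PEB priors. We find the limiting Bayes risk under 0-1 loss, the accuracy with which a nested model can be selected, and the threshold for separating $w$ from $c$. Section 6 discusses the scope of the results.

## 2 The Two Experiments and the PEB Priors

In the *regression experiment* we observe $(X,Y)$, where

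$$Y=X\beta+\epsilon,\qquad \beta\in\mathbb R^p .$$

The $n\times p$ matrix $X$ has i.i.d. $N(0,1)$ entries, and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$. We take $\sigma$ as known and rescale so that $\sigma=1$. Rows with a known nonsingular covariance $\Sigma$ reduce to this case on replacing $\beta$ by $\Sigma^{1/2}\beta$. We write

$$\tau_\beta^2=1+\|\beta\|^2 .$$

In the *orthogonal experiment* of [15], each coordinate of $\beta$ is measured $r$ times. The vector of totals is sufficient, and we represent it as

$$Z_r=r\beta+B_r,$$

with $B$ a standard Brownian motion in $\mathbb R^p$. This makes sense for all real $r\ge0$. It corresponds to $X^TX=rI$, whereas the random design has $EX^TX=nI$.

Let $(U,S,\beta)$ have any joint distribution with $E\|\beta\|^4<\infty$, independent of $(X,\epsilon,B)$. Here $U$ is the object of inference, for instance a model or a hyperparameter. The variable $S$ is optional side information. We write $I$, $H$ and $KL$ for mutual information, entropy and Kullback-Leibler divergence, with natural logarithms.

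Two PEB priors will be used in Section 5.

- In the *nested* case, $\beta_1,\dots,\beta_k$ are i.i.d. $N(0,c)$ and the other coefficients vanish.
- In the *all subsets* case, the $\beta_j$ are i.i.d. $(1-w)\delta_0+wN(0,c)$, and we put $k=pw$.

In both cases we call $k$ the dimension. The non-centrality parameter is $E\|\beta\|^2=kc$.

We need two known facts. Let $(G,\beta)$ be independent of $B$, and let $m_t$ and $C_t$ be the posterior mean and covariance of $\beta$ given $(G,Z_t)$. Then for $t>0$,

$$\frac{d}{dt}I(\beta;Z_t|G)=\tfrac12E\operatorname{tr}C_t,\qquad \frac{d}{dt}E\|m_t\|^2=E\operatorname{tr}C_t^2 . \tag{1}$$

See Guo, Shamai and Verdú (2005) and Payaró and Palomar (2009). Next, let $f:\mathbb R^p\to\mathbb R^p$ be smooth, with $f(B_t)$ and its Jacobian $\nabla f(B_t)$ square integrable. The second order Stein formula (Bellec and Zhang, 2021) is

$$E\{B_t^Tf-t\operatorname{tr}\nabla f\}^2=tE\|f\|^2+t^2E\operatorname{tr}\{(\nabla f)^2\}. \tag{2}$$

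## 3 Comparison of Information

**Theorem 3.1.** *Let $V=E\operatorname{Var}(\|\beta\|^2\,|\,S)$. For all $n$, $p$ and $r>n$,*

$$I(U;X,Y|S)\le I(U;Z_r|S)+5nV+\frac{84\,n}{r-n}\,E\|\beta\|^2 . \tag{3}$$

The term in $V$ cannot be omitted. Suppose $U$ indicates whether $\beta$ is zero or uniform on the unit sphere. As $p\to\infty$ with $r$ fixed, $Z_r$ becomes useless, while $\|Y\|$ remains informative.

The proof rests on two propositions. The first evaluates the information in one row. It is a conditional central limit theorem of the type studied by Reeves (2017). What matters here is that its remainder is quadratic in the fluctuations, so that it can be summed over all the rows.

**Proposition 3.1.** *Let $\beta$ have mean $m$ and covariance $C$, and let $(x,y)$ be one row of the regression data. Then*

$$0\le \tfrac12\log(1+\operatorname{tr}C)-I(\beta;x,y)\le \operatorname{tr}C^2+2\operatorname{Var}\|\beta-m\|^2 .$$

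**Proposition 3.2.** *In the setting of (1), suppose $G$ includes $S$. Then for $t>0$,*

$$E\operatorname{Var}(\|\beta-m_t\|^2\,|\,G,Z_t)\le 2V+\frac8tE\|m_t\|^2+8E\operatorname{tr}C_t^2 .$$

**Proof of Theorem 3.1.** We exchange rows for orthogonal replicates one at a time, in the spirit of the comparison of channels by Körner and Marton (1977). Reeves and Pfister (2019) also work with increments over rows. Averaging over the strength of a Gaussian side channel is a device used in Barbier et al. (2019).

For $0\le i\le n$ and $0\le t\le r$, let $D$ consist of $S$, the first $i$ rows and $Z_t$. Let $m,C$ be the posterior mean and covariance given $D$, and $m',C'$ those given $(D,U)$. For later use we allow a parameter $0<b\le1$, require only $r>nb$, and put

$$\eta=\sup_{i,t}E\|m'\|^2,\qquad \Delta=\sup_{i,t}E\big[\|m'-m\|^2\,1\{1+\operatorname{tr}C'<1/b\}\big].$$

We shall prove

$$I(U;X,Y|S)\le I(U;Z_r|S)+n(5V+\Delta)+\frac{84\,n\eta}{r-nb}. \tag{4}$$

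This gives (3), since $\eta\le E\|\beta\|^2$, and $\Delta=0$ when $b=1$.

Let $J_i(t)=I(U;D|S)=I(\beta;D|S)-I(\beta;D|S,U)$. Both terms are finite. By (1),

$$\dot J_i(t)=\tfrac12E\|m'-m\|^2\in[0,\eta/2]. \tag{5}$$

*The gain from one row.* Put $v=\operatorname{tr}C$ and $v'=\operatorname{tr}C'$. For a new row $(x,y)$,

$$J_{i+1}(t)-J_i(t)=I(\beta;x,y|D)-I(\beta;x,y|D,U).$$

By Proposition 3.1, applied to the two posteriors, this is at most

$$\tfrac12E\log\frac{1+v}{1+v'}+E\operatorname{tr}C'^2+2E\operatorname{Var}(\|\beta-m'\|^2\,|\,D,U). \tag{6}$$

Let $\bar v=E(\|\beta-m\|^2|D,U)=v'+\|m'-m\|^2$, so that $E(\bar v|D)=v$. Since $\log x\le x-1$,

$$\log\frac{1+\bar v}{1+v'}\le\frac{\|m'-m\|^2}{1+v'},\qquad \log\frac{1+v}{1+\bar v}\le\frac{v-\bar v}{1+\bar v}\le\frac{v-\bar v}{1+v}+(v-\bar v)^2 .$$

The first bound has expectation at most $2b\dot J_i(t)+\Delta$. The second has expectation at most $E\operatorname{Var}(\|\beta-m\|^2|D)$. Insert these in (6) and apply Proposition 3.2 to both conditional variances. As $E\|m\|^2\le E\|m'\|^2\le\eta$, we obtain

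$$J_{i+1}(t)-J_i(t)\le b\dot J_i(t)+5V+\Delta+\frac{20\eta}{t}+4E\operatorname{tr}C^2+17E\operatorname{tr}C'^2 . \tag{7}$$

*Averaging over $t$.* Let $L=(r-nb)/2$ and

$$\bar J_i(s)=\frac1L\int_s^{s+L}J_i(t)\,dt .$$

Take $L\le s\le r-L-b$. By (1), the integrals of $E\operatorname{tr}C^2$ and $E\operatorname{tr}C'^2$ over $[s,s+L]$ are each at most $\eta$. So (7) gives

$$\bar J_{i+1}(s)\le\bar J_i(s)+\frac bL\{J_i(s+L)-J_i(s)\}+5V+\Delta+\frac{41\eta}{L}.$$

On the other hand, by (5),

$$\bar J_i(s+b)-\bar J_i(s)=\frac1L\int_0^b\{J_i(s+L+u)-J_i(s+u)\}\,du\ge\frac bL\{J_i(s+L)-J_i(s)\}-\frac{\eta}{4L}.$$

Therefore

$$\bar J_{i+1}(s)\le\bar J_i(s+b)+5V+\Delta+42\eta/L .$$

Apply this with $s=L+(n-i-1)b$ for $i=n-1,\dots,0$. Since $J_n(0)\le\bar J_n(L)$ and $\bar J_0(L+nb)\le J_0(r)$, we get (4). ∎

**Proof of Proposition 3.1.** Replacing $y$ by $y-x^Tm$, we may take $m=0$. Put $v=\operatorname{tr}C$ and $\tau^2=1+v$. Let $P$ be the law of $(x,y)$, and let $Q=N(0,I)\times N(0,\tau^2)$. Because $Ey^2=\tau^2$,

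$$I(\beta;x,y)=\tfrac12\log\tau^2-KL(P\|Q).$$

So we have to bound $KL(P\|Q)$ from above.

Let $u=\tau_\beta/\tau$. Given $\beta$, let $P_\beta$ be the law of $(x,y)$ and $P^\circ_\beta$ that of $(x,y/u)$. Let $P^\circ$ be the mixture of the $P^\circ_\beta$. The variational formula for $KL$ gives

$$E_P\log\frac{dP^\circ}{dQ}\le KL(P\|P^\circ)+\log E_{P^\circ}\frac{dP^\circ}{dQ},$$

and hence

$$KL(P\|Q)\le2KL(P\|P^\circ)+\log E_Q\Big(\frac{dP^\circ}{dQ}\Big)^2 . \tag{8}$$

For the first term, a computation with normal densities gives

$$2KL(P_\beta\|P_\beta^\circ)=u^2-1-\log u^2+(u-1)^2\|\beta\|^2\le\frac{(u^2-1)^2}{u^2}\,\tau_\beta^2=\frac{(\|\beta\|^2-v)^2}{\tau^2}.$$

By convexity, $2KL(P\|P^\circ)\le\operatorname{Var}\|\beta\|^2$.

For the second term, put $\gamma=\beta/\tau_\beta$. The law $P^\circ_\beta$ is normal, with the same two marginals as $Q$, and the covariance of $x$ with the standardized response is $\gamma$. Let $\tilde\beta$ be an independent copy of $\beta$, and let $\rho=\gamma^T\tilde\gamma$. By Mehler's expansion, the densities of $P^\circ_\beta$ and $P^\circ_{\tilde\beta}$ have inner product $\sum_{j\ge0}\rho^j$ in $L^2(Q)$. Thus

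$$\log E_Q\Big(\frac{dP^\circ}{dQ}\Big)^2=\log E\frac1{1-\rho}\le E\rho+E\frac{\rho^2}{1-\rho}.$$

Since $E\gamma u=E\beta/\tau=0$ and $\|\gamma\|<1$,

$$E\rho=\|E\gamma(1-u)\|^2\le E(1-u)^2\le\operatorname{Var}\|\beta\|^2 .$$

Also

$$1-\rho\ge1-\|\gamma\|\|\tilde\gamma\|\ge\{(1-\|\gamma\|^2)(1-\|\tilde\gamma\|^2)\}^{1/2}=\frac{1}{\tau_\beta\tau_{\tilde\beta}} .$$

So $\rho^2/(1-\rho)\le(\beta^T\tilde\beta)^2$, which has expectation $\operatorname{tr}C^2$. Substituting in (8) finishes the proof. ∎

**Proof of Proposition 3.2.** Expanding the square gives

$$\operatorname{Var}(\|\beta-m_t\|^2|G,Z_t)\le2\operatorname{Var}(\|\beta\|^2|G,Z_t)+8\operatorname{Var}(m_t^T\beta|G,Z_t).$$

The first term has expectation at most $2V$. For the second, use $t\beta=Z_t-B_t$ to get

$$t^2E\operatorname{Var}(m_t^T\beta|G,Z_t)=E\operatorname{Var}(m_t^TB_t|G,Z_t)\le E(m_t^TB_t-t\operatorname{tr}C_t)^2 .$$

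The posterior is the law of $\beta$ given $G$, tilted by $\exp(Z_t^T\beta-t\|\beta\|^2/2)$. So for fixed $(G,\beta)$, $m_t$ is a smooth function of $B_t$ with Jacobian $C_t$. By (2), the right side equals $tE\|m_t\|^2+t^2E\operatorname{tr}C_t^2$. ∎

In the opposite direction, orthogonal data can be constructed from regression data without a prior.

**Proposition 3.3.** *There are numbers $\omega_n\to0$ with the following property. For $n\ge2$ and $0\le a\le\sqrt n-n^{1/4}$, there is a randomized function $W$ of $(X,Y)$ whose law is within $\omega_n$ of $N(a\beta/\tau_\beta,I)$ in total variation, for all $p$ and $\beta$.*

**Proof.** Let $\xi$ be an independent $N(0,1)$ variable and $s^2=1-a^2/(2n)$. Let $\theta$ be $(a+s\xi)/\sqrt n$, truncated to $[-1,1]$. Using only $Y$ and $\theta$, choose a unit vector $e\in\mathbb R^n$ with $e^TY=\theta\|Y\|$. Put $W=X^Te$.

Write $\gamma=\beta/\tau_\beta$. Given $Y$, the rows of $X$ are independent $N(Y_i\gamma/\tau_\beta,\,I-\gamma\gamma^T)$. Hence $W$ is distributed as

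$$\theta\chi_n\gamma+(I-\gamma\gamma^T)^{1/2}g,$$

where $\chi_n=\|Y\|/\tau_\beta$ has the chi distribution, $g\sim N(0,I)$, and $\theta,\chi_n,g$ are independent. If $\theta\chi_n$ were $N(a,1)$, this vector would be exactly $N(a\gamma,I)$. So it is enough to show that $\theta\chi_n-a\to N(0,1)$ in total variation, uniformly in $a$.

The probability of truncation tends to zero uniformly. Without truncation, and given $\chi_n$, the variable $\theta\chi_n-a$ is normal with mean $(a/\sqrt n)(\chi_n-\sqrt n)$ and variance $s^2\chi_n^2/n$. Take any subsequence on which $a^2/n\to\alpha$. The conditional mean converges in law to $N(0,\alpha/2)$, and the conditional variance converges in probability to $1-\alpha/2$. By Fatou's lemma, the lower limit of the densities is at least the standard normal density. Convergence in total variation follows as in Scheffé's lemma. ∎

## 4 Equivalence of Sample Sizes

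The *augmented orthogonal experiment* with $r$ replicates consists of $Z_r$ and an independent observation

$$S_r\sim N(\|\beta\|^2,1/r).$$

Let $\Theta$ be any subset of $\{\|\beta\|\le R\}$, and let $\psi:\Theta\to\mathbb R^d$ be bounded. Define $N_{\rm reg}(\varepsilon)$ as the least positive integer $n$ for which some randomized estimate in the regression experiment satisfies

$$\sup_{\beta\in\Theta}P_\beta\{\|\hat\psi-\psi(\beta)\|>\varepsilon\}\le1/3 .$$

Define $N_{\rm orth}(\varepsilon)$ as the least such $r$ in the augmented orthogonal experiment.

**Theorem 4.1.** *There is an absolute constant $A$ such that, for all $p,d,R,\Theta,\psi$ and $\varepsilon>0$,*

$$N_{\rm orth}(A\varepsilon)\le A(1+R^2)\,N_{\rm reg}(\varepsilon),\qquad N_{\rm reg}(A\varepsilon)\le A(1+R^2)^2\,N_{\rm orth}(\varepsilon).$$

The choice $\psi(\beta)=\beta$ gives prediction loss. For 0-1 loss, partition $\Theta$ into $d$ models, let $\psi$ equal the $j$th unit vector on the $j$th model, and take $A\varepsilon<1/2$. The factor $A$ in the accuracy then plays no role.

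**Proof.** In either experiment the error probability can be reduced to any fixed $\delta$, at the cost of multiplying the sample size by a constant and $\varepsilon$ by 3. One takes independent copies of the estimate and selects a copy lying within $2\varepsilon$ of more than half of them.

*First inequality.* Let $\delta$ be a small absolute constant. Let $\hat\psi$ have accuracy $3\varepsilon$ and error probability $\delta$, using $n$ rows. We reduce $\psi$ to one bit by the random projection device of locality sensitive hashing. Put $\ell=3\varepsilon/\delta$ and

$$f(x)=\lfloor g^Tx/\ell+\zeta\rfloor \bmod 2,$$

where $g\sim N(0,I_d)$ and $\zeta$ is uniform on $[0,2)$. Then

$$P\{f(x)\ne f(x')\}=E\operatorname{dist}\big(g^T(x-x')/\ell,\,2\mathbb Z\big).$$

This is at most $\|x-x'\|/\ell$. When $\|x-x'\|\ge\ell$, the Fourier series of the triangular wave shows that it is at least $(1-e^{-\pi^2/2})/2>1/3$.

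Fix a finitely supported prior on $\Theta$. Put $U=f(\psi(\beta))$ and $S=(f,S_r)$, so that $V\le1/r$. The guess $f(\hat\psi)$ misses $U$ with probability at most $2\delta$. Let $H_2$ denote binary entropy. By Fano's inequality and Theorem 3.1,

$$H(U|Z_r,S)\le H_2(2\delta)+\frac{5n}r+\frac{84nR^2}{r-n}.$$

For small enough $\delta$, and $r$ a large enough multiple of $(1+R^2)n$, this is at most $1/12$.

Draw $\tilde\beta$ from the posterior given $(Z_r,S_r)$. Since $2x(1-x)\le H_2(x)$,

$$\tfrac13P\{\|\psi(\tilde\beta)-\psi(\beta)\|\ge\ell\}\le P\{f(\psi(\tilde\beta))\ne U\}\le H(U|Z_r,S)\le\tfrac1{12}.$$

Round $\psi(\tilde\beta)$ to a fixed finite $\varepsilon$-net of $\psi(\Theta)$. At accuracy $\ell+\varepsilon$, every finitely supported prior now has Bayes error at most $1/4$. The experiment is dominated and the set of decisions is finite. So the minimax theorem provides one randomized estimate whose error probability is at most $1/4$ throughout $\Theta$.

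*Second inequality.* Start with an orthogonal estimate of accuracy $3\varepsilon$ and error probability $1/6$, using $r$ replicates. Take two independent regression samples of size $n$. From the first compute $\hat\tau^2=\|Y\|^2/n$, which satisfies $E(\hat\tau^2-\tau_\beta^2)^2=2\tau_\beta^4/n$. Apply Proposition 3.3 to the second, with $a^2=r\min(\hat\tau^2,1+R^2)$.

Use $\sqrt r\,W$ in place of $Z_r$, and $\hat\tau^2-1+N(0,1/r)$ in place of $S_r$. Given $\hat\tau$, each of the two standardized means is in error by at most $\sqrt r\,|\hat\tau^2-\tau_\beta^2|$. The total variation error is therefore at most

$$\omega_n+3(1+R^2)\sqrt{r/n}.$$

If $n$ is a large enough multiple of $(1+R^2)^2r$, then $a$ is in the permitted range and this error is at most $1/6$. ∎

In two situations the constant factor can be identified exactly. Let $n\to\infty$, with $p$ and the law of $(U,\beta)$ depending on $n$ in any way. From now on

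$$R^2=E\|\beta\|^2,\qquad \tau^2=1+R^2 .$$

The two situations are as follows.

A1) $R\to0$.

A2) $R>0$ is fixed, and $E\{\exp(a^T\beta)|U\}\le\exp(\kappa\|a\|^2/2)$ for all $a\in\mathbb R^p$, where $n\kappa\to0$.

**Theorem 4.2.** *Suppose $n\operatorname{Var}\|\beta\|^2\to0$, and either A1) or A2) holds. Fix $0<\delta<1$.*

*(a) If $r=(1+\delta)n/\tau^2$, then $I(U;X,Y)\le I(U;Z_r)+o(1)$.*

*(b) If $0<r\le(1-\delta)n/\tau^2$, there is a randomized function $W$ of $(X,Y)$ such that the laws of $(U,\beta,W)$ and $(U,\beta,Z_r/\sqrt r)$ differ by $o(1)$ in total variation.*

*(c) Under A2), $E\|E(\beta|U,X,Y)\|^2\to0$.*

Thus $n$ rows are worth $n/\tau^2$ replicates. In other words, the error variance of the orthogonal theory is to be replaced by the variance of the response.

**Proof.** Put $\xi=\|\beta\|^2-R^2$, so that $E\xi^2=o(1/n)$. For (b), use Proposition 3.3 with $a=\tau\sqrt r$, and note that

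$$\|a\beta/\tau_\beta-a\beta/\tau\|\le\sqrt n\,|\xi| .$$

Under A1), part (a) follows from Theorem 3.1 with $S$ constant.

Now assume A2). Fix $b$ with $1/\tau^2<b<\min\{1,(1+\delta)/\tau^2\}$, and use the notation of (4) with $S$ constant. Both (a) and (c) will follow if $\eta\to0$ and $n\Delta\to0$. All the bounds below are uniform in $i\le n$ and $t\le r\le2n$.

Let $e$ be a unit vector in the direction of $m'$, and fix $x>0$. Let $P_0$ be the law under which the responses and $Z_t$ are pure noise, while $(U,\beta,X)$ keeps its distribution. Under $P_0$, $e$ and $\beta$ are independent given $U$. So A2) gives

$$P_0(e^T\beta>x)\le\exp\{-x^2/(2\kappa)\}.$$

Let $X_{(i)}$ and $\epsilon_{(i)}$ refer to the first $i$ rows. Under the true law $P$,

$$\log\frac{dP}{dP_0}=\tfrac12\|X_{(i)}\beta\|^2+\epsilon_{(i)}^TX_{(i)}\beta+\tfrac t2\|\beta\|^2+B_t^T\beta .$$

Given $\beta$ with $\|\beta\|\le\tau$, normal and chi-square tail bounds show that this exceeds $Kn$ with probability at most $\exp(-n)$, for a constant $K=K(R)$. Hence

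$$P(e^T\beta>x,\ \|\beta\|\le\tau)\le\exp(-n)+\exp\{Kn-x^2/(2\kappa)\}=o(1/n).$$

When $\|\beta\|>\tau$ we have $\|\beta\|^2\le\tau^2\xi^2$. It follows that $E(e^T\beta-x)_+^2=o(1/n)$. Now $\|m'\|=E(e^T\beta|D,U)$ and $\|m\|\le E(\|m'\|\,|D)$. So, by Jensen's inequality,

$$E(\|m\|-x)_+^2\le E(\|m'\|-x)_+^2=o(1/n)\quad\text{for every fixed }x>0. \tag{9}$$

In particular $\eta\to0$.

Next, $1+\operatorname{tr}C'=\tau^2+E(\xi|D,U)-\|m'\|^2$, and $\tau^2>1/b$. By (9) and Chebyshev's inequality, the event in the definition of $\Delta$ has probability $o(1/n)$. Finally,

$$\|m'-m\|\le2+(\|m'\|-1)_+ +(\|m\|-1)_+ ,$$

so (9) gives $\Delta=o(1/n)$. ∎

## 5 Consistency and Estimation of $w$ and $c$

We now use the PEB priors of Section 2. The non-centrality $R^2=kc>0$ is held fixed, so a change of dimension is offset by a change in $c$. This is the confounding noted in [15]. Let

$$h=R^2/(1+R^2)$$

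be the proportion of variance explained.

**Theorem 5.1.** *Let $n\to\infty$, $k_0<k_1\le p$ and $k_0/n\to\infty$. Give probability $1/2$ to each of two PEB priors of the same type, with dimensions $k_0,k_1$ and the same fixed non-centrality $R^2$. Suppose the following limit exists in $[0,\infty]$:*

$$d^2=\lim\frac{(nh)^2}{2}\Big(\frac1{k_0}-\frac1{k_1}\Big)\quad\text{in the nested case},$$

$$d^2=\lim\frac{3(nh)^4}{8p}\Big(\frac1{k_0}-\frac1{k_1}\Big)^2\quad\text{in the all subsets case}.$$

*Then, in the regression experiment, the Bayes risk under 0-1 loss for choosing between the two priors tends to $\Phi(-d/2)$.*

**Proof.** Let $U\in\{0,1\}$ index the prior. We have $\operatorname{Var}\|\beta\|^2\le3R^4/k_0$, and A2) holds with $\kappa=R^2/k_0$. So Theorem 4.2 applies.

*The orthogonal problem.* Suppose first that $d<\infty$. Observe $Z_r/\sqrt r$ with $r=\lambda n/\tau^2$, where $\lambda>0$ is fixed. Put $\nu=\lambda nh$ and $\rho_u=\nu/k_u$ for $u=0,1$, so that $\rho_u\to0$. We claim that under $U=0$ the log likelihood ratio converges to $N(-d_\lambda^2/2,d_\lambda^2)$. Here $d_\lambda=\lambda d$ in the nested case and $d_\lambda=\lambda^2d$ in the all subsets case.

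In the nested case the coordinates are independent $N(0,1+\rho_u1\{j\le k_u\})$. Let $1+\delta_j$ be the ratio of the two variances of coordinate $j$. Then $\max_j|\delta_j|\to0$ and $\sum\delta_j^2/2\to d_\lambda^2$. The log likelihood ratio is

$$\tfrac12\sum_j\Big\{\frac{\delta_jg_j^2}{1+\delta_j}-\log(1+\delta_j)\Big\},$$

with $g_j$ i.i.d. $N(0,1)$. The claim follows from Lyapunov's theorem.

In the all subsets case the coordinates are i.i.d., with density $f_u$ corresponding to $(1-w_u)N(0,1)+w_uN(0,1+\rho_u)$. Let $\mathrm{He}_j$ be the monic Hermite polynomials. Since $w_u\rho_u=\nu/p$,

$$\frac{f_u}{\phi}=1+\frac\nu p\sum_{l\ge1}\frac{\rho_u^{\,l-1}}{2^l\,l!}\mathrm{He}_{2l}.$$

The term $l=1$ is the same for both priors. Hence

$$f_1-f_0=\alpha\,\phi\,(\mathrm{He}_4+T_n),\qquad \alpha=\frac{\nu(\rho_1-\rho_0)}{8p}.$$

Here $T_n\to0$ in $L^3(\phi)$. Indeed $|\rho_1^{l-1}-\rho_0^{l-1}|\le l\rho_0^{l-2}|\rho_1-\rho_0|$, and hypercontractivity gives $\|\mathrm{He}_{2l}\|_3\le4^l\,l!$.

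Also $\phi/f_0\le(1+\rho_0)^{1/2}$, and $\phi/f_0\to1$ pointwise. So under $f_0$ the variable $\zeta=f_1/f_0-1$ has mean zero, and

$$pE\zeta^2=24p\alpha^2(1+o(1))\to d_\lambda^2,\qquad pE|\zeta|^3=O(p|\alpha|^3)\to0 .$$

Expanding $\sum_j\log(1+\zeta_j)$ proves the claim.

By Le Cam's third lemma, the limit under $U=1$ is $N(d_\lambda^2/2,d_\lambda^2)$. So the orthogonal Bayes risk tends to $\Phi(-d_\lambda/2)$. Likewise $I(U;Z_r)\to\mathcal I(d_\lambda)$, where $\mathcal I(x)$ is the information in the choice between $N(0,1)$ and $N(x,1)$. The function $\mathcal I$ is continuous.

*The regression problem.* Letting $\lambda\downarrow1$ in Theorem 4.2(a) gives $\limsup I(U;X,Y)\le\mathcal I(d)$. For $\lambda<1$, take $W$ from Theorem 4.2(b). As $U$ is binary, $I(U;W)\to\mathcal I(d_\lambda)$, and the Bayes risk based on $W$ tends to $\Phi(-d_\lambda/2)$. By Pinsker's inequality,

$$2E\{P(U=1|X,Y)-P(U=1|W)\}^2\le I(U;X,Y)-I(U;W)\le\mathcal I(d)-\mathcal I(d_\lambda)+o(1).$$

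Letting $\lambda\uparrow1$ proves the theorem for finite $d$.

If $d=\infty$, choose $\lambda=\lambda_n\to0$ so that the limit defining $d_\lambda$ equals a prescribed finite number $x$. The orthogonal calculation is unchanged. By Theorem 4.2(b), the Bayes risk has upper limit at most $\Phi(-x/2)$, and $x$ is arbitrary. ∎

The thresholds in Theorem 5.1 are attained by simple functions of the marginal regression statistics

$$z=X^TY/\|Y\| .$$

For nested models, put $\hat h=1-n/\|Y\|^2$, and let $\hat q$ maximize

$$\Lambda(q)=\frac1q\Big\{\sum_{j\le q}(z_j^2-1)-\frac{n\hat h}{2}\Big\},\qquad1\le q\le p .$$

This is a penalized form of the plot of $\hat c_q$ recommended in [15]. For all subsets, let

$$\hat k=\frac{3\{\sum_j\mathrm{He}_2(z_j)\}^2}{\sum_j\mathrm{He}_4(z_j)},\qquad\hat w=\frac{\hat k}p,\qquad\hat c=\frac{\|Y\|^2/n-1}{\hat k}.$$

Moment estimates of this kind are not new. See Dicker (2014) for the second moment, and O'Connor et al. (2019) for the use of fourth moments in genetics.

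**Theorem 5.2.** *Let $n\to\infty$ with $n=O(k)$ and $R>0$ fixed. The errors may be i.i.d. from any fixed distribution with mean 0 and variance 1.*

*(a) In the nested case, if $k=o(n^2)$, then $\hat q-k=O_P(k^2/n^2)$, whatever $p\ge k$ may be.*

*(b) In the all subsets case, if $k\sqrt p=o(n^2)$, then $\hat w/w\to1$ and $\hat c/c\to1$ in probability.*

**Proof.** Let $e=\beta/\|\beta\|$, which is defined with probability tending to one. Given $\beta$, the matrix $X(I-ee^T)$ is independent of $(Xe,Y)$. Adding and subtracting an independent $N(0,1)$ multiple of $e$, we can therefore write

$$z=\theta e+g,\qquad \theta=Y^TXe/\|Y\|+O_P(1),$$

where $g\sim N(0,I)$ is independent of $\beta$. By the law of large numbers, $\|\beta\|^2\to R^2$, $\|Y\|^2/n\to\tau^2$, $\hat h\to h$ and $\theta^2/n\to h$, all in probability.

(a) Write $\beta_j=\sqrt c\,\xi_j$ for $j\le k$. Put $s=n\hat h/2$ and $\rho=c\theta^2/\|\beta\|^2$. Then $k\rho/n\to h$ in probability, and $\rho=O_P(1)$. We have

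$$\sum_{j\le q}(z_j^2-1)=\rho\min(q,k)+M_q .$$

Here $M_q$ is a linear combination, with $O_P(1)$ coefficients not depending on $q$, of

$$\sum_{j\le\min(q,k)}(\xi_j^2-1),\qquad\sum_{j\le\min(q,k)}\xi_jg_j,\qquad\sum_{j\le q}(g_j^2-1).$$

Direct calculation gives

$$q\{\Lambda(k)-\Lambda(q)\}=M_k-M_q+\frac{|q-k|}{k}\times\begin{cases}s-M_k,&q<k,\\ k\rho-s+M_k,&q>k.\end{cases}$$

Since $M_k=O_P(\sqrt k)=o_P(n)$, both factors on the right exceed $nh/4$ with probability tending to one. The Hájek-Rényi inequality, applied to each of the three sums on either side of $k$, gives

$$\sup_{|q-k|\ge l}\frac{|M_q-M_k|}{|q-k|}=O_P(l^{-1/2}),$$

with a probability bound that does not depend on $l\ge1$. Take $l=Kk^2/n^2$. For large $K$, with probability as close to one as desired, $\Lambda(k)>\Lambda(q)$ whenever $|q-k|\ge l$.

(b) The addition formula for Hermite polynomials gives

$$\sum_j\mathrm{He}_4(z_j)=\theta^4\sum_je_j^4+\sum_{l=0}^3\binom4l\theta^l\sum_je_j^l\,\mathrm{He}_{4-l}(g_j).$$

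By Chebyshev's inequality, $k\sum_je_j^4\to3$ in probability. Given $\beta$, each inner sum is centered, with variance $(4-l)!\sum_je_j^{2l}$. This variance is $24p$ for $l=0$, and $O_P(k^{1-l})$ for $l\ge1$. As $n=O(k)$ and $k\le p$,

$$\sum_j\mathrm{He}_4(z_j)=\frac{3(nh)^2}{k}(1+o_P(1))+O_P(\sqrt p).$$

In the same way, $\sum_j\mathrm{He}_2(z_j)=nh(1+o_P(1))+O_P(\sqrt p)$. The assumptions give $\sqrt p=o(n^2/k)$ and $n^2/k=O(n)$. Hence $\hat k/k\to1$ in probability, and the result follows. ∎

**Remark 5.1.** For normal errors and $k/n\to\infty$, Theorem 5.1 shows that these results cannot be improved.

Compare the dimensions $\lfloor k/2\rfloor$ and $k$. If $k=o(n^2)$ fails in the nested case, or $k\sqrt p=o(n^2)$ fails in the all subsets case, then $d$ is finite along a subsequence. So no estimate of the dimension has relative error tending to zero under both priors. This is the sense in which the two conditions are necessary.

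In the nested case with $k=o(n^2)$, compare $k-\lceil k^2/n^2\rceil$ and $k$. Then $d^2=h^2/2$, so the rate $k^2/n^2$ is optimal. In particular, the bounded selection error sought in [15] is attainable when $k$ is of order $n$, and is not attainable when $k/n\to\infty$.

## 6 Discussion

A theme of [15] is that identification and prediction are different goals. When $k\gg n$, identification can be the easier one. By Theorem 4.2(c), even a statistician who knows $k$ and $c$ cannot asymptotically improve on the predictor zero. Yet the order of a nested model can be recovered, with vanishing relative error, as long as $k=o(n^2)$.

The confounding of $w$ and $c$ can now be stated quantitatively. With known error variance, $pwc$ can be estimated for every $p$. For a fixed inclusion probability and $p\gg n$, its factors can be separated iff $n/p^{3/4}\to\infty$. This separation does not need normal errors, because the design supplies the normality. It does rely on the kurtosis of the normal prior.

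We have assumed throughout that the design is Gaussian with known covariance. We have also not determined the exact constant when $k$ is proportional to $n$. Theorems 3.1 and 4.1 apply there, but Theorem 4.2 does not, and the decoupling results cited in Section 1 suggest an effective error variance strictly between $1$ and $\tau^2$.

## Bibliography

[1] Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019) Optimal Errors and Phase Transitions in High-Dimensional Generalized Linear Models, Proceedings of the National Academy of Sciences, **116**, 5451-5460.

[2] Bellec, P. C. and Zhang, C.-H. (2021) Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference, Annals of Statistics, **49**, 1864-1903.

[3] Berger, J. O., Ghosh, J. K. and Mukhopadhyay, N. (2003) Approximations and Consistency of Bayes Factors as Model Dimension Grows, Journal of Statistical Planning and Inference, **112**, 241-258.

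[4] Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002) Asymptotic Equivalence Theory for Nonparametric Regression with Random Design, Annals of Statistics, **30**, 688-707.

[5] Carpentier, A. and Verzelen, N. (2021) Optimal Sparsity Testing in Linear Regression Model, Bernoulli, **27**, 727-750.

[6] Dicker, L. H. (2014) Variance Estimation in High-Dimensional Linear Models, Biometrika, **101**, 269-284.

[7] Fan, Z., Guan, L., Shen, Y. and Wu, Y. (2023) Gradient Flows for Empirical Bayes in High-Dimensional Linear Models, arXiv:2312.12708.

[8] George, E. I. and Foster, D. P. (2000) Calibration and Empirical Bayes Variable Selection, Biometrika, **87**, 731-747.

[9] Guo, D., Shamai, S. and Verdú, S. (2005) Mutual Information and Minimum Mean-Square Error in Gaussian Channels, IEEE Transactions on Information Theory, **51**, 1261-1282.

[10] Guo, D. and Verdú, S. (2005) Randomly Spread CDMA: Asymptotics via Statistical Physics, IEEE Transactions on Information Theory, **51**, 1983-2010.

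[11] Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010) Detection Boundary in Sparse Regression, Electronic Journal of Statistics, **4**, 1476-1526.

[12] Kong, W. and Valiant, G. (2018) Estimating Learnability in the Sublinear Data Regime, Advances in Neural Information Processing Systems, **31**.

[13] Körner, J. and Marton, K. (1977) Comparison of Two Noisy Channels. In I. Csiszár and P. Elias, editors, Topics in Information Theory, 411-423, North-Holland.

[14] Moreno, E., Girón, J. and Casella, G. (2015) Posterior Model Consistency in Variable Selection as the Model Dimension Grows, Statistical Science, **30**, 228-241.

[15] Mukhopadhyay, N. and Ghosh, J. K. (2003) Parametric Empirical Bayes Model Selection - Some Theory, Methods and Simulation, IMS Lecture Notes - Monograph Series, **41**.

[16] O'Connor, L. J., Schoech, A. P., Hormozdiari, F., Gazal, S., Patterson, N. and Price, A. L. (2019) Extreme Polygenicity of Complex Traits Is Explained by Negative Selection, American Journal of Human Genetics, **105**, 456-476.

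[17] Payaró, M. and Palomar, D. P. (2009) Hessian and Concavity of Mutual Information, Differential Entropy, and Entropy Power in Linear Vector Gaussian Channels, IEEE Transactions on Information Theory, **55**, 3613-3628.

[18] Reeves, G. (2017) Conditional Central Limit Theorems for Gaussian Projections, Proceedings of the IEEE International Symposium on Information Theory.

[19] Reeves, G. and Pfister, H. D. (2019) The Replica-Symmetric Prediction for Random Linear Estimation with Gaussian Matrices Is Exact, IEEE Transactions on Information Theory, **65**, 2252-2283.

[20] Verzelen, N. and Gassiat, E. (2018) Adaptive Estimation of High-Dimensional Signal-to-Noise Ratios, Bernoulli, **24**, 3683-3710.
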